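# On Dropout with Finitely Many Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularizer that dropout induces in a deep linear network is an average over exponentially many masks, and it can be dominated by masks that are almost never drawn. We ask how much of it survives when only $N$ masks are sampled and the weights are chosen afterwards. We show that (a) reproducing the dropout objective at all weights takes about as many masks as there are paths in the network, (b) reproducing the convex envelope $\nu\|M\|_*^2$ of the induced regularizer in a wide network takes about $\nu^2$ masks, up to a polynomial in the number of weights, and (c) the optimum is recovered to any fixed relative accuracy from polynomially many masks, at every depth. The exponent two in (b) is sharp, and we find the exact exponent of the regularization that remains below this threshold.

## 1 Introduction

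Dropout is often described as training an exponentially large ensemble of subnetworks with shared weights (Srivastava et al., 2014). For linear networks with squared loss, the effect of averaging over this ensemble can be computed. Mianjy & Arora (2019) found the resulting penalty at every depth. They proved that, as a penalty on the network map, its convex envelope is a multiple $\nu$ of the squared nuclear norm.

No training run sees the whole ensemble, and in a deep network the unseen part can carry nearly all of the penalty. Suppose each unit is kept with probability $\theta$, and the signal travels along a single path through $k$ hidden layers. The penalty is then of order $\theta^{-k}$, and it comes from an event of probability $\theta^k$. This suggests that a network fitted to a finite sample of masks might evade the nuclear norm penalty by moving its variance onto masks that were not drawn. We determine how far this is possible.

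### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For a random matrix $F$, let $\|F\|_p=(\mathbb E\|F\|^p)^{1/p}$ and $\operatorname{Var}F=\|F-\mathbb EF\|_2^2$.

A network has weights $W=(W_1,\dots,W_{k+1})$, where $W_j\in\mathbb R^{d_j\times d_{j-1}}$ and $k\ge1$. The total number of weights is $n$, and the smallest hidden width is $d_{\min}$. For $\theta\in(0,1)$, put $\lambda=(1-\theta)/\theta$ and $\mu=\min(\theta,1-\theta)$. The letter $c$ denotes constants that depend only on $\theta$, and $A\lesssim B$ means $A\le n^cB$.

### 1.2 Problem Setup

A *mask* $z=(z_1,\dots,z_k)$ has one independent entry $z_{ji}$ for each hidden unit. The entry equals $1/\theta$ with probability $\theta$ and $0$ otherwise, so it has mean $1$ and variance $\lambda$. The masked network computes
$$f_W(z)=W_{k+1}\operatorname{diag}(z_k)W_k\cdots\operatorname{diag}(z_1)W_1 .$$

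We assume that $\Sigma=\mathbb E xx^\top$ is invertible. Absorbing $\Sigma^{1/2}$ into $W_1$ lets us take $\Sigma=I$; for general data, replace each map $M$ below by $M\Sigma^{1/2}$. The risk of a linear map is then
$$L(M)=\mathbb E\|y-Mx\|^2=L_0+\|M-M_0\|^2,$$
where $M_0$ is the least squares solution.

Draw $N$ independent masks and let $\hat{\mathbb E}$ denote the average over them. Each object of the usual theory has a sampled counterpart.

| Term | All masks | $N$ masks |
|---|---|---|
| mean map | $M(W)=\mathbb Ef_W$ | $\hat M(W)=\hat{\mathbb E}f_W$ |
| explicit regularizer | $R(W)=\operatorname{Var}f_W$ | $\hat R(W)=\hat{\mathbb E}\lVert f_W-\hat M(W)\rVert^2$ |
| dropout objective | $L_\theta(W)=\mathbb EL(f_W)$ | $\hat L_\theta(W)=\hat{\mathbb E}L(f_W)$ |
| excess objective | $\mathcal E=L_\theta-L_0$ | $\hat{\mathcal E}=\hat L_\theta-L_0$ |
| induced regularizer | $\Theta(M)=\inf_{M(W)=M}R(W)$ | $\hat\Theta(M)=\inf_{\hat M(W)=M}\hat R(W)$ |

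Thus $L_\theta=L(M)+R$ and $\hat L_\theta=L(\hat M)+\hat R$. An empty infimum is $+\infty$, and $^{**}$ denotes the convex envelope. Mianjy & Arora (2019) prove that
$$R(W)\ge\nu\|M(W)\|_*^2,\qquad \Theta^{**}(M)=\nu\|M\|_*^2,\qquad \nu=\prod_{j=1}^k\Big(1+\frac{\lambda}{d_j}\Big)-1. \tag{1}$$
They call $\nu$ the effective regularization parameter. We write $\tau=\log(1+\nu)$, which is about $\lambda k/d$ for a large constant width $d$.

Our question is *how many masks it takes for the right column of the table to behave like the left one*. The contributions are as follows.

1. The objective needs on the order of $d_1\cdots d_k$ masks, even if they are chosen and weighted optimally.
2. Both statements in (1) hold for the sampled objects, up to a small relative error, once $N$ exceeds roughly $(1+\nu)^2\operatorname{poly}(n)$ and the layers are wide. Below this threshold we compute the exponent of the surviving regularization.
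3. For any fixed accuracy, $\operatorname{poly}(n)$ masks recover the optimal value and near-optimal mean maps, with no condition on depth, widths or spectrum.

Section 2 states the results and Section 3 explains the proofs. Section 4 gives examples, and Section 5 discusses related work and limitations. Complete proofs are in Appendix A.

## 2 Main Results

### 2.1 The explicit regularizer

We begin with the obstruction. The full objective cannot be approximated by a small ensemble.

**Proposition 2.1.** *Let $D=d_1\cdots d_k$. Suppose that masks $z^{(1)},\dots,z^{(N)}$ and numbers $\omega_m\ge0$ satisfy*
$$L_\theta(W)\le\sum_{m=1}^N\omega_mL\big(f_W(z^{(m)})\big)\le K\,L_\theta(W)\qquad\text{for all }W.$$
*Then $N\ge D/K$. Conversely, for $0<\epsilon<1$, the factor $K=1+\epsilon$ can be achieved with $N=O(D/\epsilon^2)$.*

**Remark 2.2.** For random masks, even a one-sided comparison fails. The scalar network $f_W=\prod_jz_{j1}$ has $M(W)=1$ and $R(W)=\theta^{-k}-1$. With probability at least $1-N\theta^k$ it vanishes on every sampled mask. So when $N\ll\theta^{-k}$, the quantity $\hat R(W)$ controls neither $R(W)$ nor $M(W)$. This is why the results below concern the ensemble mean $\hat M(W)$.

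### 2.2 The induced regularizer

A network can therefore hide almost all of its penalty. Our main result is that it cannot hide the nuclear norm part.

**Theorem 2.3 (Convex envelope).** *For every $\theta\in(0,1)$ and $\gamma\in(0,1]$ there is a constant $C$ with the following property. Let $0<\epsilon<1/2$, $d_{\min}\ge C$, and*
$$N\ge(1+\nu)^{2+\gamma}(n/\epsilon)^C .$$
*With probability at least $1-\epsilon$, simultaneously for all $W$ and all $M$,*
$$\hat R(W)\ge(1-\epsilon)\,\nu\,\|\hat M(W)\|_*^2,$$
$$(1-\epsilon)\,\nu\|M\|_*^2\le\hat\Theta^{**}(M)\le(1+\epsilon)\,\nu\|M\|_*^2 .$$
*For arbitrary widths, the same holds with $2+\gamma$ replaced by a constant that depends only on $\theta$.*

The exponent two cannot be lowered. To describe what happens with fewer masks, define
$$\varphi(\beta)=\begin{cases}\beta,&0<\beta\le\frac12,\\ 2\sqrt{2\beta}-\beta-1,&\frac12\le\beta\le2,\\ 1,&\beta\ge2.\end{cases}$$

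**Theorem 2.4 (Phase diagram).** *Fix $\theta\in(0,1)$ and $\beta>0$. Consider a sequence of architectures and sample sizes with $d_{\min}\to\infty$, $\log n=o(\tau)$ and $N=\nu^{\beta+o(1)}$. For every $\delta>0$, with probability tending to one,*
$$\nu^{\varphi(\beta)-\delta}\|M\|_*^2\le\hat\Theta^{**}(M)\le\nu^{\varphi(\beta)+\delta}\|M\|_*^2\qquad\text{for all }M.$$

Since $\varphi(\beta)<1$ for $\beta<2$, the threshold is $N=\nu^{2+o(1)}$. Below $\sqrt\nu$ masks, the effective regularization parameter is $N^{1+o(1)}$, so it is set by the size of the ensemble alone.

The upper bound comes from the equalized rank-one networks of Mianjy & Arora (2019), whose hidden weights do not depend on the sample. The lower bound says that adapting all the weights to the sample gains at most a factor $\nu^{o(1)}$ over these networks.

**Remark 2.5.** Some power of $n$ is needed in Theorem 2.3. A subspace of dimension $m$ contains $z_1$ with probability at most $(1-\mu)^{d_1-m}$, because $m$ of its coordinates determine the rest. Let $N\le d_1/2$. Outside an event of probability $N(1-\mu)^{d_1/2}+Nk(1-\theta)^{d_{\min}}$, the sampled vectors $z_1$ are linearly independent and no sampled layer is zero. We can then choose $a$ so that $\langle a,z_1\rangle\prod_{j\ge2}\langle\mathbf 1,z_j\rangle=1$ on every sampled mask. It follows that $\hat\Theta$ vanishes on rank-one maps, and $\hat\Theta^{**}\equiv0$.

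### 2.3 Global optimality

The convex envelope need not determine the optimum. The last theorem compares the two nonconvex problems directly.

**Theorem 2.6.** *For every $\theta\in(0,1)$ there is a constant $C$ with the following property. Let $0<\epsilon<1/2$ and $N\ge(n/\epsilon)^{C/\epsilon}$. With probability at least $1-\epsilon$, for every data distribution and every $W$, there is a network $W^\circ$ of the same architecture such that*
$$\mathcal E(W^\circ)+\|M(W^\circ)-\hat M(W)\|^2\le(1+\epsilon)\,\hat{\mathcal E}(W).$$

Remark 2.2 shows that one cannot always take $W^\circ=W$.

**Corollary 2.7.** *Fix the data distribution, and let $\mathcal E^*=\inf\mathcal E$ and $\hat{\mathcal E}^*=\inf\hat{\mathcal E}$. Under the hypotheses of Theorem 2.6,*
$$\mathbb E|\hat{\mathcal E}^*-\mathcal E^*|\le4\epsilon\,\mathcal E^*.$$
*Moreover, with probability at least $1-5\sqrt\epsilon$, every $W$ with $\hat{\mathcal E}(W)\le(1+\epsilon)\hat{\mathcal E}^*$ admits a network $W^\circ$ with*
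$$\big(\mathcal E(W^\circ)-\mathcal E^*\big)+\|M(W^\circ)-\hat M(W)\|^2\le6\sqrt\epsilon\,\mathcal E^* .$$

## 3 Proof Ideas

Call a function $F$ of the mask an *$\eta$-corruption* of $f$ if $\mathbb P(F\ne f)\le\eta$. The first step removes the sample from the problem. The sampled moments of a network control the true moments of one of its corruptions.

**Lemma 3.1 (Transfer).** *There is an absolute constant $C_0$ with the following property. Let $0<\alpha\le1/2$, $0<\eta<1$, $N\ge2$ and $N/\log(N/\alpha)\ge C_0n^3/(\alpha^2\eta)$. With probability at least $1-\alpha$, every $f_W$ has an $\eta$-corruption $F$ such that*
$$\|F-\hat M\|_2^2\le(1+\alpha)\hat R,\qquad \|\mathbb EF-\hat M\|\le\Big(3+\log\frac1\eta\Big)\sqrt{\eta\hat R}\le5\eta^{1/4}\sqrt{\hat R},$$
*where $\hat M=\hat M(W)$ and $\hat R=\hat R(W)$.*

It remains to understand corruptions. They can be arbitrarily far from $f_W$ in $L^2$, so we use only identities that involve a few masks at a time. For each hidden layer $j$,
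$$f_W(z)=\sum_{i=1}^{d_j}z_{ji}\,u_{ji}(z_{>j})\,v_{ji}(z_{<j})^\top . \tag{2}$$
Thus $f_W$ is linear in each layer's mask, and each coefficient is an outer product of independent vectors. Both properties approximately survive corruption. For the second one, this is the next lemma.

**Lemma 3.2 (Rank one).** *Let $u,v$ be independent random vectors, and let $G$ be a random matrix with $\mathbb P(G\ne uv^\top)\le\eta$. There are functions $\tilde u$ of $u$ and $\tilde v$ of $v$ such that*
$$\|G-\tilde u\tilde v^\top\|_p\le5\,\eta^{\frac{2-p}{4p}}\|G\|_2\qquad\text{for }1\le p\le2 .$$

**Sketch of the proof of Theorems 2.3 and 2.4.** Let $\xi_j=d_j^{-1}\sum_iz_{ji}-1$, $a_j=\mathbb E\xi_j^2=\lambda/d_j$ and $\tau_j=\log(1+a_j)$. For a set $J$ of hidden layers and $s\in[0,1]$, put
$$\tau_J=\sum_{j\in J}\tau_j,\qquad g_{s,J}=\prod_{j\in J}\frac{1+s\xi_j}{1+sa_j}.$$
If $G$ is linear in each $z_j$ with $j\in J$, then $\mathbb E[Gg_{s,J}]$ does not depend on $s$. As $s$ goes from $0$ to $1$, the norm $\|g_{s,J}\|_2$ falls from $1$ to $e^{-\tau_J/2}$. This forces $\|G\|_2\ge e^{\tau_J/2}\|\mathbb EG\|$.

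For a corruption, the derivative in $s$ is a sum of terms supported on rare events. It is therefore controlled by
$$\Gamma(\eta)=\sup\big\{e^{\tau_J/2}\|g_{s,J}\mathbf 1_A\|_2:\ J\subseteq\{1,\dots,k\},\ s\in[0,1],\ \mathbb P(A)\le\eta\big\},$$
which does not involve the weights.

**Lemma 3.3 (Tilting).** *Let $G$ be an $\eta$-corruption of a function that is linear in $z_j$ for each $j\in J$. Then*
$$e^{\tau_J/2}\,\|\mathbb E[Gg_{1,J}]-\mathbb EG\|\lesssim\Gamma(2n\eta/\mu)\,\|G\|_2 .$$

Applying Lemmas 3.2 and 3.3 to every hidden unit gives a robust form of (1).

**Lemma 3.4 (Robust lower bound).** *For $0<\eta<1$, every $\eta$-corruption $F$ of a network satisfies*
$$\sqrt\nu\,\|\mathbb EF\|_*\le\sqrt{\operatorname{Var}F}+n^c\Big(\Gamma(2n\eta/\mu^2)+e^{\tau/2}\eta^{1/4}\Big)\|F\|_2 .$$

In a wide network, both error terms become small once $\eta$ falls somewhat below $(1+\nu)^{-2}$. For larger $\eta$, estimating $\Gamma$ produces the function $\varphi$.

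**Sketch of the proof of Theorem 2.6.** Here we round a corruption back to a network. Fix $1<p<2$ and define $\rho\in(0,1)$ by $\rho^2=(p-1)\mu^{2/p-1}$. Let
$$T=\prod_{j,i}\big(\rho\,\mathrm{Id}+(1-\rho)\mathbb E_{ji}\big)$$
be the noise operator, where $\mathbb E_{ji}$ averages over $z_{ji}$. Then $Tf_W(z)=f_W(z')$, where $z'_{ji}=1+\rho(z_{ji}-1)$ has variance $\lambda'=\rho^2\lambda$. So $T$ only lowers the noise level of a network, while it strongly damps errors supported on rare events.

**Lemma 3.5 (Rounding).** *For $0<\eta<1$ and every $\eta$-corruption $F$ of a network, there is a network $W'$ of the same architecture with*
$$\|TF-Tf_{W'}\|_2\lesssim\eta^{\frac{2-p}{4p}}\|F\|_2 .$$

We must then return from $\lambda'$ to $\lambda$. Keeping the same weights could cost a factor $\rho^{-2k}$. A change of weights removes the dependence on depth.

**Lemma 3.6 (Change of rate).** *For every $W'$ there is a network $W^\circ$ of the same architecture with*
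$$\mathcal E(W^\circ)+\|M(W^\circ)-M(W')\|^2\le\rho^{-4}\,\|Tf_{W'}-M_0\|_2^2 .$$

## 4 Examples

Let all layers have width $d\to\infty$, with $\theta$ and $\epsilon$ fixed. The results give the following numbers of masks.

| Depth | $\nu$ | Objective | Convex envelope | Optimum |
|---|---|---|---|---|
| $k=d$ | $e^\lambda-1+o(1)$ | order $d^{\,d}$ | $\operatorname{poly}(d)$ | $\operatorname{poly}(d)$ |
| $k=d^2$ | $e^{(1+o(1))\lambda d}$ | order $d^{\,d^2}$ | $e^{(2+o(1))\lambda d}$ | $\operatorname{poly}(d)$ |

In the first row, almost every path is broken in every sampled mask, yet the nuclear norm penalty is present at full strength. In the second row, (1) shows that no network improves on the zero network by more than a fraction $1/(1+\nu)$ of its excess objective. Theorem 2.6 says that polynomially many masks already rule out a noticeable improvement on the sample.

## 5 Discussion

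The link between dropout and the squared nuclear norm was established by Cavazza et al. (2018) for matrix factorization and by Mianjy et al. (2018) for one hidden layer. The closest work to ours is Mianjy & Arora (2019), which treats all depths. These papers average over all masks. The proof of Lemma 3.4 uses their combination of the triangle and Cauchy–Schwarz inequalities.

Finite sets of masks have been studied for other purposes. Durasov et al. (2021) train with a fixed set of masks and evaluate the method empirically. Wei et al. (2020) study the gradient noise caused by sampling masks. Blanchet et al. (2020) analyze Monte Carlo approximations of dropout in generalized linear models. Devlin & Sanders (2025) study masks that disconnect the input from the output, an effect that does not influence the exponents in Theorem 2.4.

Several ingredients come from elsewhere.

- The obstruction in Proposition 2.1 is a leverage argument. The same obstruction is known for least squares over tensor networks (Eigel et al., 2020; Trunschke, 2022).
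- For one fixed equalized network, the transitions at $\beta=1/2$ and $\beta=2$ are those of the random energy model (Derrida, 1981; Ben Arous et al., 2005). The new part of Theorem 2.4 is the matching lower bound over all weights.
- The successive projections in Lemma 3.5 follow the tensor-train construction of Oseledets (2011).
- The network in Lemma 3.6 is modeled on linear multi-hop relays (Rong & Hua, 2009).

Three questions remain. First, we have not optimized the powers of $n$, and we do not know whether $\operatorname{poly}(n/\epsilon)$ masks suffice in Theorem 2.6. Second, our results concern the sampled objective and do not describe the path of stochastic gradient descent. Third, the proofs rely on (2), so nonlinear activations would need a different argument.

## References

- Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- Ben Arous, G., Bogachev, L., and Molchanov, S. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields*, 2005.
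- Blanchet, J., Kang, Y., Montiel Olea, J. L., Nguyen, V. A., and Zhang, X. Dropout training is distributionally robust optimal. arXiv:2009.06111, 2020.
- Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- Cavazza, J., Morerio, P., Haeffele, B., Lane, C., Murino, V., and Vidal, R. Dropout as a low-rank regularizer for matrix factorization. *AISTATS*, 2018.
- Derrida, B. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- Devlin, F. and Sanders, J. Dropout neural network training viewed from a percolation perspective. arXiv:2512.13853, 2025.
- Durasov, N., Bagautdinov, T., Baque, P., and Fua, P. Masksembles for uncertainty estimation. *CVPR*, 2021.
- Eigel, M., Schneider, R., and Trunschke, P. Convergence bounds for empirical nonlinear least-squares. arXiv:2001.00639, 2020.
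- Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- Mianjy, P. and Arora, R. On dropout and nuclear norm regularization. *ICML*, 2019.
- Mianjy, P., Arora, R., and Vidal, R. On the implicit bias of dropout. *ICML*, 2018.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Oseledets, I. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.
- Rong, Y. and Hua, Y. Optimality of diagonalization of multi-hop MIMO relays. *IEEE Trans. Wireless Commun.*, 2009.
- Srivastava, N., Hinton, G., Krizhevsky, A., Sutskever, I., and Salakhutdinov, R. Dropout: a simple way to prevent neural networks from overfitting. *JMLR*, 2014.
- Trunschke, P. Convergence bounds for local least squares approximation. arXiv:2208.10954, 2022.
- von Bahr, B. and Esseen, C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
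- Wei, C., Kakade, S., and Ma, T. The implicit and explicit regularization effects of dropout. *ICML*, 2020.

## A Proofs of the Main Results

We use without comment that $n\ge2$, $\sum_{j=1}^kd_j\le n$, $\|M\|_*\le\sqrt n\|M\|$ and $\nu\ge\lambda/n$.

### A.1 The explicit regularizer and its sampled version

**Proof of Proposition 2.1.** Let $\zeta_j=(\mathbf 1\mathbf 1^\top+\lambda I)^{-1/2}z_j$, so that $\mathbb E\zeta_j\zeta_j^\top=I$. For unit vectors $u,v,h_1,\dots,h_k$ and $t>0$, weight matrices of rank one realize
$$f_W=t\,uv^\top\prod_j\langle h_j,\zeta_j\rangle .$$
Divide the hypothesis by $t^2$ and let $t\to\infty$. This gives
$$1\le\sum_m\omega_m\prod_j\langle h_j,\zeta_j^{(m)}\rangle^2\le K .$$
Choosing each $h_j$ parallel to $\zeta_j^{(m)}$ shows that $\omega_m\prod_j\|\zeta_j^{(m)}\|^2\le K$ for each $m$. Summing the left inequality over all $D$ tuples of coordinate vectors then gives
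$$D\le\sum_m\omega_m\prod_j\|\zeta_j^{(m)}\|^2\le NK .$$

For the converse we use the theorem of Batson et al. (2012). For any $D'$-dimensional space of functions on a finite probability space, there are $O(D'/\epsilon^2)$ points and nonnegative weights such that
$$\mathbb Eg^2\le\sum_m\omega_mg(z^{(m)})^2\le(1+\epsilon)\mathbb Eg^2$$
for all $g$ in the space. Apply this to the span of $1$ and the $D$ monomials $\prod_jz_{ji_j}$. The function $L(f_W)=L_0+\|f_W-M_0\|^2$ is a sum of squares of elements of this span. ∎

**Proof of Lemma 3.1.** Consider all sets of masks of the forms
$$\{\|f_W-M\|>t\}\qquad\text{and}\qquad\{\langle A,f_W-M\rangle>t,\ \|f_W-M\|\le K\},$$
where $W,M,A$ are arbitrary and $t,K\ge0$. Each is defined by at most two polynomial inequalities of degree $O(n)$ in $O(n^2)$ parameters. By Goldberg & Jerrum (1995), the class has VC dimension $O(n^2\log n)$.

The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) state that, with probability at least $1-\alpha$, every set $S$ in the class satisfies
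$$|\hat{\mathbb P}(S)-\mathbb P(S)|\le\sqrt{\eta_0\max(\hat{\mathbb P}(S),\mathbb P(S))},\qquad \eta_0=\frac4N\log\frac{8\,\mathcal S(2N)}\alpha .$$
Here $\mathcal S$ is the growth function. By Sauer's lemma and the hypothesis on $N$, we have $\eta_0\le\alpha^2\eta/16$. Hence
$$\Big|\sqrt{\hat{\mathbb P}(S)}-\sqrt{\mathbb P(S)}\Big|\le\frac\alpha4\sqrt\eta. \tag{3}$$

Fix $W$ and put $X=\|f_W-\hat M\|$. Let $K$ be the least $t\ge0$ with $\mathbb P(X>t)\le\eta$. Define $F=f_W$ where $X\le K$, and $F=\hat M$ elsewhere. This is an $\eta$-corruption.

For $t<K$ we have $\mathbb P(X>t)>\eta$, so (3) gives $\hat{\mathbb P}(X>t)\ge(1-\alpha/4)^2\,\mathbb P(X>t)$. Integrating against $2t\,dt$ over $[0,K]$ yields
$$\eta K^2\le V:=\mathbb E\min(X,K)^2\le(1+\alpha)\hat R .$$
Since $\|F-\hat M\|_2^2\le V$, the first claim follows.

For the second claim, let $\|A\|=1$ and $Y=\langle A,F-\hat M\rangle$. By (3), $\hat{\mathbb P}(X>K)\le4\eta$. Since $\hat{\mathbb E}(f_W-\hat M)=0$, Cauchy–Schwarz gives $|\hat{\mathbb E}Y|\le2\sqrt{\eta\hat R}$. For $t>0$ the sets $\{\pm Y>t\}$ belong to our class, so (3) and Markov's inequality give
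$$|\hat{\mathbb P}(\pm Y>t)-\mathbb P(\pm Y>t)|\le\frac\alpha2\sqrt\eta\,\min\Big(1,\frac{\sqrt V}t\Big)+\frac{\alpha^2\eta}{16}.$$
Both probabilities vanish for $t\ge\sqrt{V/\eta}\ge K$. Integrating in $t$ for both signs,
$$|\mathbb EY-\hat{\mathbb E}Y|\le\frac\alpha2\sqrt{\eta V}\Big(3+\log\frac1\eta\Big)\le\frac13\sqrt{\eta\hat R}\Big(3+\log\frac1\eta\Big).$$
Add the two bounds and maximize over $A$. The final inequality of the lemma uses $\eta^{1/4}\log(1/\eta)\le4/e$. ∎

### A.2 Corruptions of networks

Define the discrete derivative
$$\partial_{ji}G=\theta\big(G|_{z_{ji}=1/\theta}-G|_{z_{ji}=0}\big).$$
It does not depend on $z_{ji}$, and $G=\mathbb E_{ji}G+(z_{ji}-1)\partial_{ji}G$. Consequently
$$\mathbb E_{ji}[(z_{ji}-1)G]=\lambda\,\partial_{ji}G,\qquad \lambda\|\partial_{ji}G\|_2^2\le\|G\|_2^2. \tag{4}$$
If $G$ is an $\eta$-corruption of $f$, then $\partial_{ji}G$ is an $(\eta/\mu)$-corruption of $\partial_{ji}f$. Indeed, each of the two masks in a difference carries at least a fraction $\mu$ of their combined probability.

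Put
$$e_j(G)=\sum_iz_{ji}\partial_{ji}G-G .$$
This vanishes identically when $G$ is linear in $z_j$. If $G$ is an $\eta$-corruption of such a function, a union bound and (4) give
$$\mathbb P\big(e_j(G)\ne0\big)\le2n\eta/\mu,\qquad \|e_j(G)\|_2\lesssim\|G\|_2. \tag{5}$$

**Proof of Lemma 3.2.** If $\eta\ge1/2$, take $\tilde u=0$. Otherwise let $A$ be the least $t\ge0$ with $\mathbb P(\|u\|>t)\le\sqrt{2\eta}$, and define $B$ likewise for $v$. Set $\tilde u=u\mathbf 1_{\|u\|\le A}$ and $\tilde v=v\mathbf 1_{\|v\|\le B}$.

For $s<A$ and $t<B$, independence shows that the event $\{\|u\|>s,\|v\|>t\}$ has probability at least $2\eta$. At least half of this probability therefore lies in $\{G=uv^\top\}$. Integrating against $4st\,ds\,dt$ over $[0,A]\times[0,B]$ gives
$$\|\tilde u\tilde v^\top\|_2^2\le\mathbb E\big[\min(\|u\|,A)^2\min(\|v\|,B)^2\big]\le2\|G\|_2^2 .$$
So $G-\tilde u\tilde v^\top$ has $L^2$ norm at most $(1+\sqrt2)\|G\|_2$. It is supported on an event of probability at most $\eta+2\sqrt{2\eta}\le4\sqrt\eta$. Hölder's inequality finishes the proof. ∎

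**Proof of Lemma 3.3.** Let $\mathbb E_j$ average over layer $j$. By (4),
$$\mathbb E_j[\xi_jG]=a_j\sum_i\mathbb E_j\partial_{ji}G=a_j\mathbb E_j[G+e_j(G)].$$
The derivative of $(1+s\xi_j)/(1+sa_j)$ in $s$ is $(\xi_j-a_j)/(1+sa_j)^2$. Hence
$$\frac d{ds}\mathbb E[Gg_{s,J}]=\sum_{j\in J}\frac{a_j}{(1+sa_j)^2}\,\mathbb E\big[e_j(G)\,g_{s,J\setminus\{j\}}\big].$$
By (5) and Cauchy–Schwarz, each expectation on the right has norm at most
$$n^ce^{-(\tau_J-\tau_j)/2}\,\Gamma(2n\eta/\mu)\|G\|_2 .$$
Use $a_j\le\lambda$ and $e^{\tau_j}\le1+\lambda$, and integrate over $s\in[0,1]$. ∎

**Proof of Lemma 3.4.** Write $\Delta=\big(\Gamma(2n\eta/\mu^2)+e^{\tau/2}\eta^{1/4}\big)\|F\|_2$. For each $j$, let $J=\{j+1,\dots,k\}$, $g_j=g_{1,J}$ and $\pi_j=e^{\tau_J}$. Then $\mathbb Eg_j^2=1/\pi_j$, and the functions
$$\psi_{ji}=\sqrt{\pi_j/\lambda}\,(z_{ji}-1)\,g_j$$
have mean zero and norm one. They are also orthogonal. In a product $\psi_{ji}\psi_{j'i'}$ of distinct functions with $j\le j'$, the factor $z_{ji}-1$ is independent of all other factors. Bessel's inequality and (4) give
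$$\operatorname{Var}F\ge\sum_jV_j^2,\qquad V_j^2:=\lambda\pi_j\sum_i\|\mathbb E[g_j\partial_{ji}F]\|^2. \tag{6}$$

By (2), $\partial_{ji}F$ is an $(\eta/\mu)$-corruption of $u_{ji}v_{ji}^\top$. Apply Lemma 3.2 with $p=1$, and set $B_{ji}=(\mathbb E\tilde u_{ji})(\mathbb E\tilde v_{ji})^\top$. This matrix has rank at most one, and by independence
$$\sqrt{\pi_j}\,\|\mathbb E\partial_{ji}F-B_{ji}\|\lesssim\Delta. \tag{7}$$
The function $u_{ji}v_{ji}^\top$ is linear in each layer above $j$. So Lemma 3.3 and (7) give
$$\sqrt{\pi_j}\,\|\mathbb E[g_j\partial_{ji}F]-B_{ji}\|\lesssim\Delta. \tag{8}$$
Also $\sum_i\mathbb E\partial_{ji}F-\mathbb EF=\mathbb Ee_j(F)$, whose norm is $\lesssim\sqrt\eta\,\|F\|_2$ by (5). Together with (7), this gives
$$\sqrt{\pi_j}\,\Big\|\mathbb EF-\sum_iB_{ji}\Big\|_*\lesssim\Delta. \tag{9}$$

Because each $B_{ji}$ has rank at most one,
$$\Big\|\sum_iB_{ji}\Big\|_*\le\sum_i\|B_{ji}\|\le\sqrt{d_j}\Big(\sum_i\|B_{ji}\|^2\Big)^{1/2}.$$
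Combining this with (8) and (9), we obtain $\sqrt{a_j\pi_j}\,\|\mathbb EF\|_*\le V_j+n^c\Delta$. The sum $\sum_ja_j\pi_j$ telescopes to $\nu$. Take the Euclidean norm over $j$ and apply (6). ∎

### A.3 The induced regularizer and its convex envelope

We first record three facts.

*A bound on $\Gamma$.* Let $\kappa=\max_j\mathbb E[\xi_j^2e^{3|\xi_j|}]/\tau_j$. Since $|\xi_j|\le1/\theta$ and $\mathbb E|\xi_j|^3\le c\,d_j^{-3/2}$,
$$1\le\kappa\le1+c\,d_{\min}^{-1/2}.$$
Let $0<s\le1$, $q\ge2$ and $qs\le3$. On $x\ge-1$, the second derivative of $(1+sx)^q$ is at most $q(q-1)s^2e^{3|x|}$. Taylor's theorem therefore gives
$$\mathbb E(1+s\xi_j)^q\le\exp\big(\tfrac12q(q-1)s^2\kappa\tau_j\big). \tag{10}$$
Also $1+sa_j\ge e^{s\tau_j}$. If $\mathbb P(A)\le\eta$, then Hölder's inequality and independence yield
$$e^{\tau_J}\|g_{s,J}\mathbf 1_A\|_2^2\le\eta^{1-2/q}\exp\Big(\tau\big[\kappa(q-1)s^2-2s+1\big]\Big). \tag{11}$$
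We replaced $\tau_J$ by $\tau$ on the right, which is allowed because the bracket is at least $(1-s)^2$. By continuity, it suffices to consider $s>0$ when bounding $\Gamma$.

*An upper bound on the envelope.* Let $Z=\prod_j(1+\xi_j)$, so that $Z\ge0$, $\mathbb EZ=1$ and $\operatorname{Var}Z=\nu$. The weights $W_1=\mathbf 1v^\top$, $W_j=\mathbf 1\mathbf 1^\top/d_{j-1}$ for $2\le j\le k$, and $W_{k+1}=u\mathbf 1^\top/d_k$ give $f_W=Zuv^\top$. When $\hat{\mathbb E}Z>0$, put
$$\hat\nu=\frac{\hat{\mathbb E}Z^2}{(\hat{\mathbb E}Z)^2}-1 .$$
Then $\hat\Theta(M)\le\hat\nu\|M\|_*^2$ for $M$ of rank at most one. By the singular value decomposition, every $M$ is a convex combination of such matrices with the same nuclear norm. Therefore
$$\hat\Theta^{**}(M)\le\hat\nu\,\|M\|_*^2\qquad\text{for all }M. \tag{12}$$

*A moment inequality.* For an average of $N$ independent copies of $Y$ and $1\le p\le2$, the inequality of von Bahr & Esseen (1965) gives
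$$\mathbb E|\hat{\mathbb E}Y-\mathbb EY|^p\le2N^{1-p}\,\mathbb E|Y-\mathbb EY|^p\le8N^{1-p}\,\mathbb E|Y|^p. \tag{13}$$

**Proof of Theorem 2.3.** Put
$$\delta=\gamma/3,\qquad w=2+\delta,\qquad b=w\big(1+3(\kappa-1)/\delta\big).$$
We prove the conclusion for $N\ge e^{(b+\delta)\tau}(n/\epsilon)^C$. This covers both cases of the theorem. The number $b$ is always bounded in terms of $\theta$ and $\gamma$, and $b+\delta\le2+\gamma$ when $d_{\min}$ is large.

*Lower bound.* Take $q=w/s$ in (11). Since $w-2s\ge\delta$, the bracket equals
$$(1-s^2)+\delta s+(\kappa-1)(w-s)s\le(w-2s)+3(\kappa-1)\le b\,(1-2/q).$$
Moreover $1-2/q\ge\delta/3$. Hence
$$\Gamma(\eta)^2\le(\eta e^{b\tau})^{\delta/3}\qquad\text{whenever }\eta e^{b\tau}\le1 .$$
Since $b\ge2$, we also have $e^{\tau/2}\eta^{1/4}\le(\eta e^{b\tau})^{1/4}$.

Set $\alpha=\epsilon/10$ and $\eta=e^{-b\tau}(\epsilon/n)^{C_1}$. For any fixed $C_1$, Lemma 3.1 applies once $C$ is large enough; the spare factor $e^{\delta\tau}$ absorbs the part of the logarithm that grows with $\tau$. Fix $W$, let $F$ be the corruption it provides, and write $m=\|\hat M\|_*$ and $r=\sqrt{\hat R}$. Then
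$$\operatorname{Var}F\le(1+\alpha)r^2,\qquad\|F\|_2\le m+2r,\qquad\|\mathbb EF\|_*\ge m-5\sqrt n\,\eta^{1/4}r .$$
Insert these in Lemma 3.4. If $C_1=C_1(\theta,\gamma)$ is large enough, the bounds above give
$$\sqrt\nu\,m\le\sqrt{1+\alpha}\;r+\frac\epsilon{10}\min(1,\sqrt\nu)\,(m+r).$$
This implies $r^2\ge(1-\epsilon)\nu m^2$. The function $(1-\epsilon)\nu\|\cdot\|_*^2$ is thus a convex minorant of $\hat\Theta$, so it is at most $\hat\Theta^{**}$.

*Upper bound.* Let $Y=(Z-1)^2$ and $p=w/2$. By (10) with $s=1$ and $q=w$,
$$\mathbb EY^p\le1+\mathbb EZ^w\le2e^{p(1+\delta)\kappa\tau}\le2e^{p\tau+\delta b\tau/2}.$$
So (13) gives
$$\mathbb E|\hat{\mathbb E}Y-\nu|^p\le16\,(1+\nu)^p\,(e^{b\tau}/N)^{\delta/2}.$$
Also $1+\nu\lesssim\nu$ and $\mathbb E(\hat{\mathbb E}Z-1)^2=\nu/N$. For large $C$, Markov's inequality shows that with probability at least $1-\epsilon/2$,
$$\hat{\mathbb E}Y\le(1+\epsilon/10)\nu\qquad\text{and}\qquad\hat{\mathbb E}Z\ge1-\epsilon/10 .$$
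On this event $\hat\nu\le\hat{\mathbb E}Y/(\hat{\mathbb E}Z)^2\le(1+\epsilon)\nu$. Now apply (12). ∎

**Proof of Theorem 2.4.** Here $\kappa\to1$, $\tau\to\infty$ and $n=e^{o(\tau)}$.

*Lower bound.* Fix $0<\beta'<\min(\beta,2)$. Put $w=\sqrt{2\beta'}$ and $\eta'=e^{-\beta'\tau}$. Apply (11) at level $\eta'$ with $q=\max(2,w/s)$. Uniformly in $s$, its right side is $e^{(\chi(s)+o(1))\tau}$, where
$$\chi(s)=\begin{cases}1-w^2/2+2(w-1)s-s^2,&s\le w/2,\\(1-s)^2,&s\ge w/2.\end{cases}$$
The function $\chi$ is continuous, and its maximum on $[0,1]$ is attained at $s=(w-1)_+$. The maximum equals
$$1-w^2/2+(w-1)_+^2=1-\varphi(\beta').$$
Thus $\Gamma(\eta')^2\le e^{(1-\varphi(\beta')+o(1))\tau}$.

Since $\beta'<\beta$, Lemma 3.1 eventually applies with $\alpha=1/n$ and $\eta=\mu\eta'/(2n)$. For any $W$, apply Lemma 3.3 to the resulting $F$, with $J$ the set of all hidden layers. As $\|g_{1,J}\|_2=e^{-\tau/2}$,
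$$\|\mathbb EF\|\le e^{-\tau/2}\big(1+n^c\Gamma(\eta')\big)\|F\|_2\le e^{-(\varphi(\beta')-o(1))\tau/2}\Big(\|\hat M\|+2\sqrt{\hat R}\Big).$$
Lemma 3.1 also gives $\|\mathbb EF-\hat M\|\le e^{-(\beta'-o(1))\tau/2}\sqrt{\hat R}$. Because $0<\varphi(\beta')\le\beta'$, these two bounds imply
$$\hat R(W)\ge e^{(\varphi(\beta')-o(1))\tau}\,\|\hat M(W)\|_*^2$$
uniformly in $W$. Choosing $\beta'$ close to $\min(\beta,2)$ proves the lower bound.

*Upper bound.* We have $\mathbb P(Z>0)=\prod_j(1-(1-\theta)^{d_j})=e^{-o(\tau)}$. So $\hat{\mathbb E}Z>0$ with probability tending to one. Since $Z\ge0$, we then have $\hat\nu\le N$. By (12), this settles the case $\beta\le1/2$.

Let $\beta>1/2$. For fixed $p\in[1,2]$, the second-order Taylor remainder of $(1+x)^p$ is $O(|x|^3)$ on $[-1,\lambda]$. Therefore
$$\mathbb EZ^p=e^{(p(p-1)/2+o(1))\tau}.$$
Taking $1<p<\min(2,2\beta)$ in (13) shows that $\hat{\mathbb E}Z\to1$ in probability.

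Next take $p=\min(2,\sqrt{2\beta})$. Subadditivity of $x^{p/2}$ gives $\mathbb E(\hat{\mathbb E}Z^2)^{p/2}\le N^{1-p/2}\,\mathbb EZ^p$. By Markov's inequality, with probability tending to one,
$$\frac1\tau\log\hat{\mathbb E}Z^2\le\beta\Big(\frac2p-1\Big)+p-1+\frac\delta2=\varphi(\beta)+\frac\delta2 .$$
Now apply (12). ∎

### A.4 The global optima of the sampled objective

We use the general hypercontractivity theorem (O'Donnell, 2014, Chapter 10). On a product of finite probability spaces whose atoms all have probability at least $\mu$, every real function $g$ satisfies
$$\|Tg\|_2\le\|g\|_p\qquad\text{when }1<p<2\text{ and }\rho^2\le(p-1)\mu^{2/p-1}.$$
Applied entry by entry, it gives $\|TG\|_2\lesssim\|G\|_p$ for our matrix-valued functions.

**Proof of Lemma 3.5.** Write $\Delta=\eta^{(2-p)/(4p)}\|F\|_2$. Apply Lemma 3.2 to each $\partial_{ji}F$, and put
$$F_j=\sum_iz_{ji}\tilde u_{ji}\tilde v_{ji}^\top .$$
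Since $F=\sum_iz_{ji}\partial_{ji}F-e_j(F)$, that lemma, (5) and Hölder's inequality give $\|F-F_j\|_p\lesssim\Delta$. Hence $\|TF-TF_j\|_2\lesssim\Delta$.

The operator $T$ acts separately on factors that depend on disjoint sets of variables. So
$$TF_j=\sum_iz'_{ji}\,(T\tilde u_{ji})\,\phi_{ji}^\top,\qquad\phi_{ji}=T\tilde v_{ji}.$$
Here $T\tilde u_{ji}$ depends only on $z_{>j}$, and $\phi_{ji}$ only on $z_{<j}$.

Define an operator $Q_j$ on matrix-valued functions as follows. Fix a row and a value of $z_{>j}$, and project the resulting function of $z_{\le j}$ orthogonally onto the span of the $d_j$ functions $z'_{ji}\phi_{ji}^\top$. Then $Q_j$ is an orthogonal projection that fixes $TF_j$, so $\|(I-Q_j)TF\|_2\lesssim\Delta$. Telescoping gives
$$\|TF-Q_1\cdots Q_kTF\|_2\le\sum_j\|Q_1\cdots Q_{j-1}(I-Q_j)TF\|_2\lesssim\Delta .$$

It remains to recognize $Q_1\cdots Q_kTF$ as a network. Let $\Phi_j(z_{<j})$ be the matrix with rows $\phi_{ji}^\top$, and put $\Phi_{k+1}=TF$. Since $\Phi_{j+1}$ depends only on $z_{\le j}$, there is a constant $d_{j+1}\times d_j$ matrix $W'_{j+1}$ with
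$$Q_j\Phi_{j+1}=W'_{j+1}\operatorname{diag}(z'_j)\,\Phi_j .$$
Moreover, $Q_j$ commutes with left multiplication by matrices that depend only on $z_{>j}$. Apply these identities for $j=k,\dots,1$, and set $W'_1=\Phi_1$, which is constant. We obtain $Q_1\cdots Q_kTF=f_{W'}(z')=Tf_{W'}$. ∎

**Proof of Lemma 3.6.** *Step 1: a family of networks.* For each hidden unit, let $h_{ji}\in\mathbb R^{d_0}$ be a unit vector or zero. Put $H_j=\sum_ih_{ji}h_{ji}^\top$, and let $\Pi_j$ be the projection onto its range, with $\Pi_0=I$. Assume that $\Pi_{j-1}h_{ji}=h_{ji}$.

Let $\zeta$ have independent entries of mean $1$ and variance $x>0$. Define $S_j=H_j^{1/2}(H_j+xI)^{-1/2}$, and
$$X_0=I,\qquad X_j=(H_j^2+xH_j)^{-1/2}\sum_i\zeta_{ji}h_{ji}h_{ji}^\top X_{j-1},\qquad Y_j=M_0S_1\cdots S_jX_j .$$
The inverse in $X_j$ is taken on the range of $H_j$. By induction,
$$\mathbb EX_jX_j^\top=\Pi_j,\qquad \mathbb EX_j=S_j\cdots S_1 .$$
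Each sum over $i$ factors through $\operatorname{diag}(\zeta_j)$, so $Y_k$ is a network of the given architecture evaluated at $\zeta$. With $\Psi(x)=S_1\cdots S_kS_k\cdots S_1$, we get
$$\mathbb EY_k=M_0\Psi(x),\qquad\|Y_k\|_2^2=\operatorname{tr}\big(M_0\Psi(x)M_0^\top\big),$$
and therefore
$$\ell(x):=\|Y_k-M_0\|_2^2=\operatorname{tr}\big(M_0(I-\Psi(x))M_0^\top\big)=\|M_0\|^2-\|Y_k\|_2^2 .$$

*Step 2: comparison with $W'$.* Take $\zeta=z'$ and $x=\lambda'$. As in (2), write $f=f_{W'}(z')=\sum_iz'_{ji}u_{ji}v_{ji}^\top$. Choose the vectors layer by layer: $h_{ji}$ is the normalization of $\mathbb E[X_{j-1}v_{ji}]$, or zero if this vector vanishes. It lies in the range of $\Pi_{j-1}$, as required.

We have $S_jX_j=(H_j+\lambda'I)^{-1}\sum_{i}z'_{ji}h_{ji}h_{ji}^\top X_{j-1}$. Since $\mathbb E[X_{j-1}v_{ji}]$ is a multiple of $h_{ji}$,
$$\mathbb E[z'_{ji}S_jX_jv_{ji}]=(H_j+\lambda'I)^{-1}(H_j+\lambda'h_{ji}h_{ji}^\top)\,\mathbb E[X_{j-1}v_{ji}]=\mathbb E[X_{j-1}v_{ji}].$$
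Thus $\mathbb E[z'_{ji}(Y_j-Y_{j-1})v_{ji}]=0$ for every $i$. The vector $u_{ji}$ is independent of the first $j$ layers, so $\mathbb E\langle f,Y_j-Y_{j-1}\rangle=0$. Summing over $j$ gives $\mathbb E\langle f,Y_k\rangle=\mathbb E\langle f,M_0\rangle$. Hence
$$\|f-M_0\|_2^2=\|f-Y_k\|_2^2+\ell(\lambda')\ge r^2+\ell(\lambda'),\qquad r:=\|M(W')-M_0\Psi(\lambda')\|. \tag{14}$$

*Step 3: changing the rate.* Keep the vectors $h_{ji}$, and let $W^\circ$ be the network of Step 1 with $x=\lambda$. Then $\mathcal E(W^\circ)=\ell(\lambda)$ and $M(W^\circ)=M_0\Psi(\lambda)$.

Each $S_j$ extends holomorphically to $\operatorname{Re}x>0$. There it has operator norm less than one, because $|h+x|>h$ for every eigenvalue $h\ge0$ of $H_j$. For a real unit vector $v$, the function $1-\operatorname{Re}v^\top\Psi(x)v$ is therefore positive and harmonic on this half-plane. By Harnack's inequality, its values at $\lambda$ and $\lambda'$ differ by a factor of at most $\lambda/\lambda'=\rho^{-2}=:1+t$.

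Put $B=I-\Psi(\lambda')$, so that $0\prec B\preceq I$. We have shown that
$$\Psi(\lambda')-\Psi(\lambda)=B^{1/2}KB^{1/2}$$
for a symmetric matrix $K$ of operator norm at most $t$. Consequently
$$\ell(\lambda)\le(1+t)\ell(\lambda'),\qquad\|M_0(\Psi(\lambda)-\Psi(\lambda'))\|\le t\sqrt{\ell(\lambda')} .$$
The left side of the lemma is thus at most
$$(1+t)\ell(\lambda')+\big(r+t\sqrt{\ell(\lambda')}\big)^2\le(1+t)^2\big(r^2+\ell(\lambda')\big).$$
Now use (14). ∎

**Proof of Theorem 2.6.** Choose $p=2-c_1\epsilon$, with $c_1=c_1(\theta)>0$ so small that $\rho^{-2}\le1+\epsilon/10$. Set $\alpha=\epsilon/10$ and $\eta=(\epsilon/n)^{C_1/\epsilon}$. For any fixed $C_1$, Lemma 3.1 applies once $C$ is large enough. Its event does not depend on the data.

Fix the data and $W$. Lemmas 3.1, 3.5 and 3.6 give in turn $F$, $W'$ and $W^\circ$. Put
$$\hat\sigma^2=\hat{\mathcal E}(W)=\|\hat M-M_0\|^2+\hat R,\qquad\sigma^2=\mathcal E(W^\circ)+\|M(W^\circ)-\hat M\|^2 .$$
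Since $\|F-M_0\|_2^2=\operatorname{Var}F+\|\mathbb EF-M_0\|^2$, Lemma 3.1 gives
$$\|F-M_0\|_2\le\big(\sqrt{1+\alpha}+5\eta^{1/4}\big)\hat\sigma .$$
The operator $T$ is an $L^2$ contraction that fixes constants and preserves means. With $\Delta=n^c\eta^{(2-p)/(4p)}(\hat\sigma+\|M_0\|)$, Lemma 3.5 therefore gives
$$\|Tf_{W'}-M_0\|_2\le\sqrt{1+\alpha}\,\hat\sigma+\Delta,\qquad\|M(W')-\hat M\|\le\Delta .$$
By Lemma 3.6 and the triangle inequality,
$$\sigma\le\rho^{-2}\sqrt{1+\alpha}\,\hat\sigma+3\Delta .$$

Finally, (1) implies
$$\sigma^2\ge\min_M\big(\|M-M_0\|^2+\nu\|M\|^2\big)=\frac\nu{1+\nu}\|M_0\|^2,$$
so $\|M_0\|\lesssim\sigma$. For $C_1=C_1(\theta)$ large enough, this gives $3\Delta\le\frac\epsilon{20}(\hat\sigma+\sigma)$. Rearranging, we obtain $\sigma^2\le(1+\epsilon)\hat\sigma^2$. ∎

**Proof of Corollary 2.7.** Each fixed $W$ has $\mathbb E\hat{\mathcal E}(W)=\mathcal E(W)$, so $\mathbb E\hat{\mathcal E}^*\le\mathcal E^*$. By Theorem 2.6, $\hat{\mathcal E}^*\ge(1-\epsilon)\mathcal E^*$ with probability at least $1-\epsilon$, and $\hat{\mathcal E}^*\ge0$ always. Hence
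$$\mathbb E|\hat{\mathcal E}^*-\mathcal E^*|\le2\,\mathbb E(\mathcal E^*-\hat{\mathcal E}^*)_+\le4\epsilon\,\mathcal E^* .$$
By Markov's inequality, $\hat{\mathcal E}^*\le(1+\sqrt\epsilon)\mathcal E^*$ with probability at least $1-4\sqrt\epsilon$. Intersect this event with that of Theorem 2.6, and use $(1+\epsilon)^2(1+\sqrt\epsilon)\le1+6\sqrt\epsilon$. ∎
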